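\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\pr}{\text{pr}}
\newcommand{\var}{\text{var}}
\newcommand{\tr}{\text{tr}}
\newcommand{\diag}{\text{diag}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Random sampling shortens confidence intervals for the sample average treatment effect in paired experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Random sampling is usually valued for carrying the conclusions of an experiment beyond its participants. We show that it also improves inference about the participants themselves. Suppose that $n$ pairs are drawn at random from a fixed population of $N$ pairs and then randomized. Among all confidence intervals for the sample average treatment effect that are asymptotically valid for every population meeting simple moment conditions, we find the exact shortest limiting length under an arbitrary Gaussian working model, and we construct an interval attaining it. When $K=o(n^2)$ isotropic Gaussian covariates explain effect heterogeneity of variance $s^2$, the part that must remain in the variance estimate is $s^2\{1-(N/K)^{1/2}\}_+^2$. The number of covariates that can be fully exploited is therefore set by the size of the population, although only $n$ pairs are studied. If $K\leq n^{1+o(1)}$, the same optimum holds when nothing is known about the unsampled pairs except their number. Validity rests on sampling and assignment alone, with no model for the outcomes and no condition on the covariates.
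\end{abstract}

\section{Introduction}\label{sec:intro}
The classical analysis of a paired experiment is conservative because its variance estimator cannot separate variation in treatment effects from variation caused by the assignment \citep{ima08}. \citet{fog18a} showed that pair-level covariates which explain the effects play an unusual role. They leave the limiting distribution of the point estimator unchanged, yet they shorten the confidence interval for the sample average treatment effect. \citet{fog18b} developed this idea for finely stratified experiments with fewer covariates than strata. \citet{bai25,bai26} instead compare strata that are neighbours in a graph, and \citet{har21} select quadratic variance bounds by convex optimization. These works compare variance estimators within a class, and they take the experimental units as given. They do not determine how short a valid interval can be when effect modifiers are numerous.

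Taking the units as given appears harmless. In the usual division of labour, random assignment justifies conclusions about the sample and random sampling extends them to a population \citep{iks08,aba20}. Indeed, \citet{fog18a} found that the gain from effect modifiers is lost once the target becomes a superpopulation average. A separate literature shows that the variance explained by a regression can be estimated with too few observations to learn the regression itself \citep{dic14,jan17,ver18,kon18}. Its guarantees, however, rely on distributional assumptions about the covariates which a design-based analysis is meant to avoid.

We keep the sample average as the target and require validity for every finite population. We first characterize the shortest valid interval, among all procedures and at every sampling fraction, through a semidefinite program. We then solve the program for a linear working model with $K$ covariates. Random assignment of $n$ pairs permits full use of $K\leq n$ covariates, and no use of them when $K/n\to\infty$. Random sampling from $N$ pairs replaces $n$ by $N$ in both statements, provided $K=o(n^2)$. Finally, we show that for $K\leq n^{1+o(1)}$ this gain requires no data at all on the unsampled pairs.

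\section{A paired experiment drawn from a finite population}\label{sec:notation}
A population consists of $N$ pairs. Individual $j$ of pair $i$ has potential outcomes $r_{Tij}$ and $r_{Cij}$, effect $\tau_{ij}=r_{Tij}-r_{Cij}$ and level $\ell_{ij}=(r_{Tij}+r_{Cij})/2$. Put $\Delta_i=(\tau_{i1}+\tau_{i2})/2$ and $\eta_i=\ell_{i1}-\ell_{i2}$. Pair $i$ has a vector $m_i\in\mathbb{R}^K$ of pretreatment covariates, such as within-pair averages. We call the $N\times K$ matrix $M$ with rows $m_i^T$ the \emph{frame}, and assume until \S\ref{sec:noframe} that it is known. The potential outcomes and the frame form the fixed collection $\cF$.

A simple random sample $\cS$ of $n$ pairs enters the experiment. Its inclusion probabilities are $\pi_{ii}=n/N$ and $\pi_{ij}=n(n-1)/\{N(N-1)\}$ for $i\neq j$. Let $V_1,\ldots,V_N$ be independent fair signs, independent of $\cS$. In a sampled pair the first individual is treated if $V_i=1$ and the second otherwise, so the treated-minus-control difference is
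\begin{align*}
Y_i=\Delta_i+V_i\eta_i.
\end{align*}
This defines $Y_i$ for all $N$ pairs, but it is observed only for $i\in\cS$. Setting $N=n$ recovers the usual analysis based on assignment alone.

Limits are taken as $n\to\infty$, with $N\geq n$, $K$ and $\cF$ depending on $n$. We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$.

\section{Valid intervals for the sample average treatment effect}\label{sec:ATE}
The estimand is $\bar\tau=n^{-1}\sum_{i\in\cS}\Delta_i$. The classical analysis uses $\hat\tau=n^{-1}\sum_{i\in\cS}Y_i$ and $S_C^2=\{n(n-1)\}^{-1}\sum_{i\in\cS}(Y_i-\hat\tau)^2$. The error $n^{1/2}(\hat\tau-\bar\tau)$ has mean zero and variance
\begin{align*}
v=N^{-1}\sum_{i=1}^N\eta_i^2 .
\end{align*}
Our only restriction on the population is the following.

\begin{condition}\textit{(Moments)}.\label{cond:1}
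For some $C<\infty$ and all $n$, $N^{-1}\sum_{i=1}^N(\Delta_i^4+\eta_i^4)\leq C$ and $v\geq 1/C$.
\end{condition}

An interval $\cI$ may be any function of $M$, $\cS$, $\{(V_i,Y_i):i\in\cS\}$ and auxiliary random numbers. It need not be centred at $\hat\tau$ or be built from a variance estimator. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. We call $\cI$ \emph{valid} if
\begin{align*}
\liminf_{n\to\infty}\pr(\bar\tau\in\cI\mid\cF)\geq1-\alpha
\end{align*}
for every sequence of populations satisfying Condition \ref{cond:1}. The classical interval $\hat\tau\pm zS_C$ is valid.

\section{Frame assisted variance estimators}\label{sec:est}
Call a symmetric $N\times N$ matrix $A$ \emph{conservative} if it is positive semidefinite and $A_{ii}\geq1$ for all $i$. It may depend on the frame. With $Q(y)=N^{-1}y^TAy$,
\begin{align}\label{eq:mean}
E\{Q(Y)\mid\cF\}=N^{-1}\sum_{i=1}^NA_{ii}\eta_i^2+N^{-1}\Delta^TA\Delta\geq v.
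\end{align}
Had all $N$ pairs been randomized, $Q(Y)$ would be a variance estimator of the kind studied by \citet{fog18b} and \citet{bai26}. We estimate it from the sample by the inverse probability weighting of \citet{hor52}. The cost of doing so is measured by
\begin{align*}
\rho^2=\rho(A)^2=\sum_{i=1}^N\rho_i^2,\qquad \rho_i^2=N^{-2}\sum_{j=1}^N A_{ij}^2/\pi_{ij}.
\end{align*}
Every conservative matrix has $\rho\geq n^{-1/2}$, with equality for the identity.

Suppose $\rho\leq1$. Draw a simple random subsample $\cS'\subseteq\cS$ of size $k=\lceil n\rho^{1/4}\rceil$. Let $\pi'_{ij}$ be its inclusion probabilities as a sample from the population, and put
\begin{align*}
\hat Q(y)=N^{-1}\sum_{i,j\in\cS'}A_{ij}y_iy_j/\pi'_{ij}.
\end{align*}
If the full sample passes the check
\begin{align}\label{eq:check}
(N/n)\sum_{i\in\cS}\rho_i^2Y_i^4\leq\rho,
\end{align}
set $S_A^2=\min\{S_C^2,\hat Q(Y)_+/n\}$. Otherwise set $S_A^2=S_C^2$. The subsample and the check together protect against large outcomes in influential pairs.

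\begin{theorem}\label{thm:1}
Let $A$ be conservative with $\rho(A)\to0$, and suppose Condition \ref{cond:1} holds. Then $nS_A^2\geq v-o_p(1)$ and
\begin{align}\label{eq:cond}
\pr(|\hat\tau-\bar\tau|\leq zS_A\mid\cF,\cS)\geq1-\alpha-o_p(1).
\end{align}
In particular, $\hat\tau\pm zS_A$ is valid. If also $\sum_i\rho_i^2(\Delta_i^4+\eta_i^4)=O(\rho^2)$, then \eqref{eq:check} holds with probability tending to one and $\hat Q(Y)/E\{Q(Y)\mid\cF\}\to1$ in probability.
\end{theorem}

By \eqref{eq:cond}, the interval keeps its usual interpretation across assignments for all but a vanishing fraction of samples. It is never longer than the classical interval.

A simple case shows why sampling can matter. Suppose the population divides into known couples of pairs, the two members of a couple having equal $\Delta_i$. Differences within couples then reveal $v$. A sample contains about $n^2/(2N)$ complete couples, which may be a negligible share of the experiment. Assignment alone gives no reason to think that their values of $\eta_i^2$ are typical of the other pairs, whereas random sampling does.

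\section{The shortest valid interval}\label{sec:opt}
To compare valid intervals we must say at which populations they should be short. As in survey sampling \citep{isa82}, we use a working model for this purpose only.

\begin{condition}\textit{(Gaussian Working Model)}.\label{cond:2}
The frame is fixed, and $\Delta\sim\mathcal{N}(\tau e,\Gamma)$ and $\eta\sim\mathcal{N}(0,\sigma^2I)$ are independent. The constants $\tau$ and $\sigma^2>0$ are fixed, and $\max_i\Gamma_{ii}$ is bounded.
\end{condition}

Under this model $Y\sim\mathcal{N}(\tau e,\Omega)$ independently of $V$, where $\Omega=\sigma^2I+\Gamma$. The matrix $\Gamma$ is otherwise arbitrary. It may describe linear or kernel regression, spatial dependence, clusters or a network.

Let $L^*$ be the infimum of the numbers $L$ for which some valid interval satisfies
\begin{align}\label{eq:length}
\pr(n^{1/2}|\cI|\leq L)\to1
\end{align}
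under the working model, where $|\cI|$ denotes length. The competing intervals may use full knowledge of the working model. Define
\begin{align}\label{eq:sdp}
\nu_n(\epsilon)=\min\{N^{-1}\tr(A\Omega):A\text{ conservative},\ \rho(A)\leq\epsilon\},\qquad
\nu=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\nu_n(\epsilon).
\end{align}
The identity is feasible once $n\geq\epsilon^{-2}$, and the limit in $\epsilon$ exists by monotonicity.

\begin{theorem}\label{thm:2}
For every sequence $N\geq n$ and every working model satisfying Condition \ref{cond:2},
\begin{align*}
L^*=2z\nu^{1/2}.
\end{align*}
Moreover, there are conservative matrices $A$ with $\rho(A)\to0$ for which $nS_A^2\leq\nu+o_p(1)$ under the working model.
\end{theorem}

Thus no change of point estimator, nonlinear variance estimator or resampling scheme can improve on the intervals of \S\ref{sec:est} in the sense of \eqref{eq:length}. An analyst with a fixed finite list of working models may use the smallest of the corresponding $S_A^2$, since the minimum still satisfies $nS^2\geq v-o_p(1)$.

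The lower bound comes from the dual of \eqref{eq:sdp}. Without the constraint on $\rho$, the dual maximizes $N^{-1}\tr(D)$ over nonnegative diagonal $D$ such that $\Omega-D$ is positive semidefinite. This is the minimum trace problem of factor analysis \citep{woo77,sha82}. Here it asks how much of the variation in $Y$ could have been caused by the assignment. The constraint on $\rho$ allows the dual first to perturb $\Omega$ by an amount that a sample of $n$ pairs cannot detect with certainty.

\section{Inference with many effect modifiers}\label{sec:linear}
We now evaluate the optimum in the \emph{linear working model}
\begin{align}\label{eq:linear}
\Delta_i=\tau+m_i^T\beta,\qquad m_i\sim\mathcal{N}(0,I),\qquad\beta\sim\mathcal{N}(0,s^2I/K),\qquad\eta_i\sim\mathcal{N}(0,\sigma^2),
\end{align}
in which all draws are independent and $s^2>0$ is fixed. The probability in \eqref{eq:length} now includes the draw of the frame. Validity is still required for every frame and every set of outcomes satisfying Condition \ref{cond:1}. For large $K$, $nS_C^2$ is near $\sigma^2+s^2$, while the true variance $v$ is near $\sigma^2$.

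\begin{theorem}\label{thm:3}
In model \eqref{eq:linear}, suppose $K/\log N\to\infty$ and $N/K\to\gamma\in[0,\infty]$. If $K/n^2\to0$, then
\begin{align*}
L^*=2z\left\{\sigma^2+s^2\big(1-\gamma^{1/2}\big)_+^2\right\}^{1/2}.
\end{align*}
Otherwise $L^*=2z(\sigma^2+s^2)^{1/2}$, the limiting length of the classical interval.
\end{theorem}

The optimum is approached without knowledge of $\tau$, $\sigma^2$ or $s^2$. When $\gamma>1$, $A$ is essentially a multiple of the residual projection from regressing on an intercept and $M$ in the whole population. When $0<\gamma\leq1$, one regresses on all but a small fraction of the principal components of $M$.

An analyst who does not rely on random sampling must be valid for every set of $n$ pairs. This is the case $N=n$.

\begin{corollary}\label{cor:1}
In model \eqref{eq:linear}, suppose $K/\log n\to\infty$ and $n/K\to\gamma_0\in[0,\infty]$. Among intervals justified by random assignment alone, the shortest limiting length is
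\begin{align*}
2z\left\{\sigma^2+s^2\big(1-\gamma_0^{1/2}\big)_+^2\right\}^{1/2}.
\end{align*}
\end{corollary}

Even this improves on variance estimates that measure out-of-sample prediction error. The sample says nothing about the component of $\beta$ orthogonal to its covariate vectors, so any fitted predictor has expected squared error at least $\sigma^2+s^2(1-n/K)_+$. At $K=2n$, prediction leaves at least half of the heterogeneity in the variance estimate. The optimal interval leaves less than nine per cent.

Theorem \ref{thm:3} and Corollary \ref{cor:1} together give the value of random sampling. Suppose $K/n\to\infty$, $K/n^2\to0$ and $N\geq K$. No interval justified by assignment alone improves on the classical one. With random sampling, the same responses and the same point estimate give an interval as short as if $v$ were known. The ratio of lengths is $\sigma/(\sigma^2+s^2)^{1/2}$, which can be arbitrarily small. For an intermediate case, take $K=16n$ and $s^2=4\sigma^2$. At $N/n=1$, $4$, $9$ and $16$, the optimal limiting lengths are $81$, $63$, $50$ and $45$ per cent of the classical length.

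\section{Inference without the frame}\label{sec:noframe}
One might attribute the gain to the covariates of the unsampled pairs. The next result shows that the act of sampling suffices.

\begin{theorem}\label{thm:4}
Under the assumptions of Theorem \ref{thm:3}, suppose $\limsup\log K/\log n\leq1$. Then $L^*$ is unchanged if intervals may use only $N$, the sampled data $\{(m_i,V_i,Y_i):i\in\cS\}$ and auxiliary random numbers.
\end{theorem}

The theorem covers every fixed ratio $K/n$, and also sequences such as $K=n\log n$, for which assignment alone permits no gain. Validity again holds whatever the covariates of the unsampled pairs may be.

The construction takes $A$ to be the square of a polynomial in the population Gram matrix. As in \citet{kon18}, such a polynomial can be estimated along paths through the sample. Two further problems arise because the frame is arbitrary: the diagonal of $A$ is unknown, and a few unobserved pairs may dominate the quadratic form. We handle the first with random probes \citep{hut89}. For the second we truncate along each path, and show that truncation acts only within a subspace too small to conceal the assignment variance.

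\section{Discussion}
Heterogeneity can be removed from a standard error without being predicted. How much can be removed depends on how the experimental units were obtained, even when the estimand concerns those units alone. The results use only the representation $Y_i=\Delta_i+V_i\eta_i$. They therefore cover a prespecified adjustment $Y_i-V_ic_i$ for within-pair imbalance, on replacing $\eta_i$ by $\eta_i-c_i$. They also cover unpaired experiments assigned by independent fair coins, where the observed response $R_i$ satisfies $2V_iR_i=\tau_i+2V_i\ell_i$.

The optimality statements concern Gaussian working models and intervals that use the responses through their paired differences. Non-Gaussian features may allow further gains, as they do in the bounds of \citet{aro14}. We have not determined the optimum without the frame when $K$ exceeds $n^{1+o(1)}$. Finally, the safeguards in our estimators were chosen to make the asymptotic proofs work. Those for Theorem \ref{thm:4} in particular are not calibrated for use in small samples.

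\appendix
\section{Facts and Lemmas}
Below, $C$ denotes a constant that may change between appearances. For symmetric matrices, $X\preceq X'$ means that $X'-X$ is positive semidefinite.

\begin{fact}\label{fact:1}
A limit statement that holds along every sequence of populations obeying given bounds holds uniformly over those populations, as one sees by selecting a nearly worst population for each $n$. It therefore extends to random populations for which the bounds hold with probability arbitrarily close to one when their constants are large.
\end{fact}

\begin{lemma}\label{lemma:1}
Let $\tau_N=N^{-1}\sum_i\Delta_i$. Under Condition \ref{cond:1}, $\hat\tau-\tau_N=O_p(n^{-1/2})$ and $nS_C^2\geq v-o_p(1)$. Any statistic $S\geq0$ with $nS^2\geq v-o_p(1)$ satisfies \eqref{eq:cond} in place of $S_A$.
\end{lemma}
\begin{proof}
The sample means of $Y_i$, $Y_i^2$ and $\eta_i^2$ have variances $O(1/n)$. This gives the first claim, and also $nS_C^2=v+N^{-1}\sum_i(\Delta_i-\tau_N)^2+o_p(1)$. The sample mean of $\eta_i^4$ is $O_p(1)$ and $v\geq1/C$. Apply Lyapunov's theorem, given $\cS$, to $\hat\tau-\bar\tau=n^{-1}\sum_{i\in\cS}V_i\eta_i$. The conditional law of $(n/v)^{1/2}(\hat\tau-\bar\tau)$ tends in probability to the standard normal, and the last claim follows.
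\end{proof}

\begin{lemma}\label{lemma:2}
Let $\cS'$ be a simple random sample of size $k\geq4$, and let $p_j$ be the probability that it contains $j$ given pairs. For any numbers $c_i$, $\var\{(N/k)\sum_{i\in\cS'}c_i\}\leq(N/k)\sum_ic_i^2$. For any symmetric array with $c_{ii}=0$,
\begin{align*}
\var\Big(p_2^{-1}\sum_{i,j\in\cS'}c_{ij}\Big)\leq\frac{2}{p_2}\sum_{i,j}c_{ij}^2+\frac{4N}{k}\sum_i\Big(\sum_jc_{ij}\Big)^2.
\end{align*}
\end{lemma}
\begin{proof}
The first bound follows from the usual formula for the variance of a sample mean. For the second, put $X_0=(\sum_{i,j}c_{ij})^2$, $X_1=\sum_i(\sum_jc_{ij})^2$ and $X_2=\sum_{i,j}c_{ij}^2$. Grouping terms by their number of distinct indices gives
\begin{align*}
E\Big(\sum_{i,j\in\cS'}c_{ij}\Big)^2=2p_2X_2+4p_3(X_1-X_2)+p_4(X_0-4X_1+2X_2)\leq2p_2X_2+4p_3X_1+p_4X_0.
\end{align*}
Now use $p_4\leq p_2^2$ and $p_3\leq p_2^2N/k$.
\end{proof}

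\begin{lemma}\label{lemma:3}
Under Condition \ref{cond:2}, let $A_0$ be conservative with $\rho(A_0)\to0$ and $\tr(A_0\Omega)=O(N)$. There is a conservative $A$ with $\tr(A\Omega)\leq\tr(A_0\Omega)+o(N)$ and
\begin{align}\label{eq:regular}
\rho(A)\to0,\qquad e^TAe=o(N),\qquad\|\Omega^{1/2}A\Omega^{1/2}\|=o(N).
\end{align}
\end{lemma}
\begin{proof}
Write $\rho=\rho(A_0)$ and $\cE=\{i:A_{0,ii}>n\rho^{1/2}\}$. Since $\sum_iA_{0,ii}^2\leq nN\rho^2$, we have $|\cE|\leq\rho N/n$. The entries of $\Omega$ are bounded, so the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{i,j\in\cE}A_{0,ij}\Omega_{ij}\leq CN\rho\Big(\sum_{i,j\in\cE}\pi_{ij}\Big)^{1/2}=o(N).
\end{align*}
Form $A_1$ by setting the rows and columns of $A_0$ in $\cE$ to zero. The triangle inequality for the seminorm $\{E(x^TA_0x)\}^{1/2}$ gives $\tr(A_1\Omega)\leq\tr(A_0\Omega)+o(N)$. Bounding the diagonal and off-diagonal parts separately gives $\|A_1\|\leq n\rho^{1/2}+n\rho$.

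Let $P$ project onto the span of $A_1^{1/2}e$ and the $j=\lceil\rho^{-1/4}\rceil$ leading eigenvectors of $A_1^{1/2}\Omega A_1^{1/2}$. Put $R=A_1^{1/2}PA_1^{1/2}$. Then $\|R\|_F\leq\tr(R)\leq(j+1)\|A_1\|=o(n)$. The matrix $A_1-R$ is positive semidefinite, annihilates $e$, and satisfies
\begin{align*}
\|\Omega^{1/2}(A_1-R)\Omega^{1/2}\|\leq\tr(A_1\Omega)/j=o(N).
\end{align*}
Obtain $A$ by adding $R_{ii}+1(i\in\cE)$ to its $i$th diagonal entry. Then $A$ is conservative and $\rho(A)\leq\rho+\|R\|_F/(n-1)\to0$. The added diagonal matrix has trace $o(N)$, so it contributes $o(N)$ to each of $\tr(A\Omega)$, $e^TAe$ and $\|\Omega^{1/2}A\Omega^{1/2}\|$.
\end{proof}

\begin{lemma}\label{lemma:4}
Under Condition \ref{cond:2}, fix $\epsilon>0$ and a constant $C_0\geq\max_i\Omega_{ii}$, and put $\delta=C_0/\epsilon$. For $n\geq\epsilon^{-2}$ there are a symmetric $\Xi$ and a diagonal $D_0$ such that
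\begin{align*}
\sum_{i,j}\pi_{ij}\Xi_{ij}^2\leq\delta^2,\qquad0\preceq D_0\preceq C_0I,\qquad D_0\preceq\Omega+\Xi,\qquad N^{-1}\tr(D_0)\geq\nu_n(\epsilon)-\delta n^{-1/2}.
\end{align*}
\end{lemma}
\begin{proof}
Since $\nu_n(\epsilon)\leq C_0=\delta\epsilon$, every conservative $A$ satisfies $N^{-1}\tr(A\Omega)+\delta\rho(A)\geq\nu_n(\epsilon)$. Also, $\delta\rho(A)$ is the maximum of $N^{-1}\tr(A\Xi)$ over the compact convex set of symmetric matrices with $\sum\pi_{ij}\Xi_{ij}^2\leq\delta^2$. By the minimax theorem, a single such $\Xi$ satisfies $N^{-1}\tr\{A(\Omega+\Xi)\}\geq\nu_n(\epsilon)$ for every conservative $A$.

Minimizing this expression over conservative $A$ is a semidefinite program with finite value and strictly feasible point $2I$. Strong duality yields a diagonal $D$ with $0\preceq D\preceq\Omega+\Xi$ and $N^{-1}\tr(D)\geq\nu_n(\epsilon)$. Let $D_{0,ii}=\min(D_{ii},C_0)$. This lowers the trace by at most $\sum_i|\Xi_{ii}|\leq\delta Nn^{-1/2}$.
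\end{proof}

\section{Proof of Theorem 1}
For a fixed vector $y$, let $w(y)=\sum_i\rho_i^2y_i^4$ and $\lambda(y)=\|\diag(y)A\,\diag(y)\|$. We will use the inequalities
\begin{align}
N^{-2}\sum_{i,j}A_{ij}^2y_i^2y_j^2/\pi_{ij}&\leq w(y),\label{eq:w}\\
\|\diag(y)Ax\|^2&\leq N\lambda(y)Q(x),\label{eq:lin}\\
\lambda(y)&\leq\big(nN\max_i\rho_i^2y_i^4\big)^{1/2}+nw(y)^{1/2}.\label{eq:lambda}
\end{align}
The first follows from $2y_i^2y_j^2\leq y_i^4+y_j^4$, and the second from $A=A^{1/2}A^{1/2}$. For the third, bound the diagonal by $A_{ii}^2\leq nN\rho_i^2$ and the remainder by its Frobenius norm.

Apply Lemma \ref{lemma:2} to the diagonal and off-diagonal parts of the array $A_{ij}y_iy_j$. Since $\pi'_{ij}\geq(k/n)^2\pi_{ij}/2$, inequalities \eqref{eq:w} and \eqref{eq:lin} give
\begin{align}\label{eq:varQ}
\var\{\hat Q(y)\}\leq C\{(n/k)^2w(y)+k^{-1}\lambda(y)Q(y)\}.
\end{align}

Now define
\begin{align*}
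w_i=\rho_i^2(|\Delta_i|+|\eta_i|)^4,\qquad u_i=\min\{1,Nw_i/(n\rho)\},\qquad\mu=(n/N)\sum_iu_i.
\end{align*}
We treat separately the indices $n$ with $\mu>\rho^{-1/8}$ and those with $\mu\leq\rho^{-1/8}$.

Suppose $\mu>\rho^{-1/8}$. Choose signs $s_i$ with $|\Delta_i+s_i\eta_i|=|\Delta_i|+|\eta_i|$, and let $X=\sum_{i\in\cS}u_i1(V_i=s_i)$. The check \eqref{eq:check} implies $X\leq1$. But $X$ has mean $\mu/2$, and its variance is at most $\mu/2$ because the inclusion indicators are nonpositively correlated. Hence $S_A^2=S_C^2$ with probability tending to one, and Lemma \ref{lemma:1} applies.

Suppose $\mu\leq\rho^{-1/8}$. The nonrandom set $\cE=\{i:u_i=1\}$ has at most $\rho^{-1/8}N/n$ elements. It meets $\cS'$ with probability at most $\rho^{-1/8}k/n\to0$. Let $y$, $d$ and $h$ equal $Y$, $\Delta$ and $\eta$ outside $\cE$ and zero on $\cE$. Then $\hat Q(Y)=\hat Q(y)$ with probability tending to one.

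Outside $\cE$ we have $w_i\leq n\rho/N$ and $\sum w_i\leq\rho\mu\leq\rho^{7/8}$. By \eqref{eq:lambda}, both $y$ and $h$ satisfy $w(\cdot)\leq\rho^{7/8}$ and $\lambda(\cdot)\leq2n\rho^{7/16}$, whatever the assignment. Thus \eqref{eq:varQ} gives
\begin{align*}
\var\{\hat Q(y)\mid V\}\leq C\{\rho^{3/8}+\rho^{3/16}Q(y)\}.
\end{align*}
The conditional mean is $Q(y)$. Its expectation is $q=N^{-1}\sum_iA_{ii}h_i^2+Q(d)$, and its variance is
\begin{align*}
N^{-2}\Big\{2\sum_{i\neq j}A_{ij}^2h_i^2h_j^2+4\|\diag(h)Ad\|^2\Big\}\leq2w(h)+4\lambda(h)q/N.
\end{align*}
Therefore $\hat Q(y)$ has mean $q$ and variance $o(1)(1+q)$. By Condition \ref{cond:1}, $q\geq v-(C|\cE|/N)^{1/2}=v-o(1)$, which is bounded away from zero. It follows that $\hat Q(Y)/q\to1$ in probability. Together with Lemma \ref{lemma:1}, this proves $nS_A^2\geq v-o_p(1)$ and \eqref{eq:cond}.

Finally, suppose $\sum_iw_i=O(\rho^2)$. Then $\mu=O(\rho)$, so the second case applies, and Markov's inequality shows that \eqref{eq:check} holds with probability tending to one. By \eqref{eq:w} and the Cauchy--Schwarz inequality,
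\begin{align*}
Q(Y-y)\leq\Big(\sum_iw_i\Big)^{1/2}\Big(\sum_{i,j\in\cE}\pi_{ij}\Big)^{1/2}\leq C\rho(\mu+\mu^2)^{1/2}\to0
\end{align*}
uniformly in $V$. Hence $[E\{Q(Y)\mid\cF\}]^{1/2}-q^{1/2}\to0$, which proves the last assertion. \qed

\section{Proof of Theorem 2}
\subsection{Attaining the bound}
Let $A$ be conservative, satisfy \eqref{eq:regular} and have $\tr(A\Omega)=O(N)$. Under the working model, Condition \ref{cond:1} holds in the sense of Fact \ref{fact:1}, and $\sum_i\rho_i^2(\Delta_i^4+\eta_i^4)=O_p(\rho^2)$. By Theorem \ref{thm:1}, the check is passed with probability tending to one and $\hat Q(Y)$ is asymptotically equivalent to \eqref{eq:mean}.

The first term of \eqref{eq:mean} has mean $\sigma^2\tr(A)/N$ and variance $O(\rho^2)$. The form $Q(\Delta-\tau e)$ has mean $\tr(A\Gamma)/N$ and variance at most $2N^{-2}\|\Omega^{1/2}A\Omega^{1/2}\|\tr(A\Omega)=o(1)$. It differs from $Q(\Delta)$ by $o_p(1)$ because $Q(e)\to0$. Thus
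\begin{align}\label{eq:attain}
nS_A^2\leq N^{-1}\tr(A\Omega)+o_p(1).
\end{align}
Choose $\epsilon_n\to0$ slowly enough that $\limsup\nu_n(\epsilon_n)\leq\nu$, and apply Lemma \ref{lemma:3} to the minimizers in \eqref{eq:sdp}. The resulting interval is valid by Theorem \ref{thm:1}, and $nS_A^2\leq\nu+o_p(1)$. Hence $L^*\leq2z\nu^{1/2}$.

\subsection{The lower bound}
Let $\cI$ be valid and satisfy \eqref{eq:length}. Fix $\epsilon>0$, $\theta\in(0,1)$ and $H>0$. With $\Xi$ and $D_0$ from Lemma \ref{lemma:4}, put
\begin{align*}
\Omega'=\Omega+(1-\theta)\Xi,\qquad D=(1-\theta)D_0+\theta\sigma^2I,\qquad d=De.
\end{align*}
Then $D\preceq\Omega'$, $\theta\Omega\preceq\Omega'$ and $\theta\sigma^2\leq d_i\leq C_0$.

Define a second law $\pr'$ for the population, with the same frame, by taking independent
\begin{align*}
\Delta^\circ\sim\mathcal{N}(0,\Omega'-D),\qquad t\sim\mathcal{N}(0,H^2),\qquad\eta\sim\mathcal{N}(0,D),
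\end{align*}
and setting $\Delta=\tau e+\Delta^\circ+n^{-1/2}td$. Every value of $(\Delta,\eta)$ arises from some potential outcomes. Since $N^{-1}\sum_i\Xi_{ii}^2\leq\delta^2/n$, the average of $\Delta_i^4+\eta_i^4$ has bounded expectation. Also $v\geq\theta\sigma^2-o_p(1)$. Validity and Fact \ref{fact:1} therefore give
\begin{align}\label{eq:cover}
\liminf_{n\to\infty}\pr'(\bar\tau\in\cI)\geq1-\alpha.
\end{align}

We next transfer \eqref{eq:length} to $\pr'$. Under both laws $Y$, $V$ and $\cS$ are independent, and $Y$ is Gaussian with mean $\tau e$. Its covariance under $\pr'$ is $\Omega''=\Omega'+H^2dd^T/n$. Write a subscript $\cS$ for a principal submatrix. The eigenvalues $x_j$ of $\Omega_\cS^{-1/2}\Omega''_\cS\Omega_\cS^{-1/2}$ are at least $\theta$, so $x_j-1-\log x_j\leq C(x_j-1)^2$. Since $\sigma^2I\preceq\Omega$, the Kullback--Leibler divergence of the law of the data under $\pr'$ from its law under $\pr$ satisfies
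\begin{align*}
\mathrm{KL}=\frac12E\sum_j(x_j-1-\log x_j)\leq CE\|\Omega''_\cS-\Omega_\cS\|_F^2\leq C\Big(\sum_{i,j}\pi_{ij}\Xi_{ij}^2+H^4C_0^4\Big)=O(1).
\end{align*}
Every event $B$ determined by the data obeys $\pr'(B)\log\{1/\pr(B)\}\leq\mathrm{KL}+\log2$. Hence $\pr'(n^{1/2}|\cI|>L)\to0$.

Under $\pr'$, condition on the data and on $\Delta^\circ$. This fixes $\cI$. The only information about $t$ comes from the variables $Y_i-\tau-\Delta_i^\circ$, $i\in\cS$, which given $t$ are independent $\mathcal{N}(n^{-1/2}td_i,d_i)$. With $\bar d_\cS=n^{-1}\sum_{i\in\cS}d_i$, the conditional law of $t$ is Gaussian with variance $(H^{-2}+\bar d_\cS)^{-1}$. Moreover, $n^{1/2}\bar\tau$ equals $t\bar d_\cS$ plus a known quantity. An interval of given length has the greatest Gaussian probability when centred at the mean, so
\begin{align*}
\pr'(\bar\tau\in\cI)\leq E\left[2\Phi\left\{\frac{L(H^{-2}+\bar d_\cS)^{1/2}}{2\bar d_\cS}\right\}-1\right]+o(1).
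\end{align*}
Now $\bar d_\cS=\bar d+o_p(1)$, where $\bar d=\tr(D)/N\geq(1-\theta)\nu_n(\epsilon)-o(1)$. Comparison with \eqref{eq:cover} yields
\begin{align*}
L\geq2z\limsup_{n\to\infty}\bar d\,(H^{-2}+\bar d)^{-1/2}.
\end{align*}
Letting $H\to\infty$, then $\theta\to0$, then $\epsilon\to0$ gives $L\geq2z\nu^{1/2}$. \qed

\section{Proof of Theorem 3}
Given the frame, $\Omega=\sigma^2I+s^2G$ with $G=MM^T/K$. Put $a=(1-\gamma^{1/2})_+^2$, and let $\lambda_1\leq\cdots\leq\lambda_N$ be the eigenvalues of $G$. We use three standard facts.
\begin{enumerate}
\item[(i)] $\max_i|G_{ii}-1|\to0$ in probability, by chi-squared tail bounds and $K/\log N\to\infty$.
\item[(ii)] $\lambda_1\geq a-o_p(1)$, and $\lambda_N\leq(1+\gamma^{1/2})^2+o_p(1)$ if $\gamma<\infty$ \citep[Theorem II.13]{dav01}.
\item[(iii)] If $0<\gamma<\infty$, the empirical distribution of the eigenvalues converges in probability to a compactly supported law $F_\gamma$, whose support has left endpoint $a$ \citep{mar67}.
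\end{enumerate}

\emph{Lower bounds.} Suppose a valid interval satisfies \eqref{eq:length}. The conditional probability of that event given $M$ tends to one in probability. By Markov's inequality, $\sum_{i\neq j}\pi_{ij}G_{ij}^2\leq2n^2/K$ with probability at least $1/2$. We may therefore select a nonrandom sequence of frames along which this inequality, (i), (ii) and \eqref{eq:length} all hold. Theorem \ref{thm:2} applies to that sequence.

For conservative $A$ we have $N^{-1}\tr(A\Omega)\geq\sigma^2+s^2\lambda_1$, so $\nu\geq\sigma^2+s^2a$. Separating the diagonal and using the Cauchy--Schwarz inequality also gives
\begin{align*}
N^{-1}\tr(A\Omega)\geq N^{-1}\tr(\Omega)-s^2\rho(A)(2n^2/K)^{1/2}.
\end{align*}
If $K/n^2$ does not tend to zero, then $n^2/K$ is bounded along a subsequence, and $\nu\geq\sigma^2+s^2$.

\emph{Upper bounds.} Given $\beta$, the $Y_i$ are independent $\mathcal{N}(\tau,\sigma^2+\|\beta\|^2)$, so $nS_C^2\to\sigma^2+s^2$ in probability. It remains to treat $K/n^2\to0$ with $\gamma>0$.

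Let $j=N-K$ if $\gamma>1$, and $j=\lceil\kappa N\rceil$ for a small fixed $\kappa>0$ otherwise. In both cases $N/j$ is bounded. Let $P$ project onto the span of eigenvectors for $\lambda_1,\ldots,\lambda_j$, and let $P'$ project onto the vectors in that span orthogonal to $e$. Define
\begin{align*}
A=(N/j)P'+J,\qquad J=\diag[\{1-(N/j)P'_{ii}\}_+].
\end{align*}
For every frame, $A$ is conservative with bounded diagonal. The sum of its squared off-diagonal entries is at most $(N/j)^2\min(j,N-j+1)=O(K)$. Thus $\rho^2=O(1/n+K/n^2)\to0$, and the interval is valid.

Under \eqref{eq:linear}, the law of $P$ is invariant under orthogonal conjugation. Hence $P_{ii}$ has mean $j/N$ and variance $O(1/N)$. As $P-P'$ is a projection of rank at most one, $\tr(J)=O_p(N^{1/2})$. Since $P'e=0$ and $\|P'\Omega P'\|\leq\sigma^2+s^2\lambda_j$, the conditions \eqref{eq:regular} hold in probability, and \eqref{eq:attain} gives
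\begin{align*}
nS_A^2\leq\sigma^2+s^2\lambda_j+o_p(1).
\end{align*}
If $\gamma>1$, then $\lambda_j=0$. Otherwise, for any $\epsilon>0$, fact (iii) gives $\pr(\lambda_j\leq a+\epsilon)\to1$ when $\kappa$ is small enough. \qed

\section{Proof of Theorem 4}
Restricting the intervals cannot decrease $L^*$, so only the upper bound is needed. If $\gamma=0$, the classical interval suffices.

For any $N'$ between $n$ and $N$, we may regard $\cS$ as a simple random sample from a random subpopulation of size $N'$. The subpopulation inherits model \eqref{eq:linear}, and it inherits Condition \ref{cond:1} in the sense of Fact \ref{fact:1}. When $n\geq2K$, take $N'=n$. The frame is then observed, and the preceding construction with $j=n-K$ gives $nS_A^2\leq\sigma^2+o_p(1)$. When $n<2K$, take $N'=\min(N,2K)$, which does not change $(1-\gamma^{1/2})_+$. We may therefore assume that $0<\gamma\leq2$ and $N\leq n^{1+o(1)}$.

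\subsection{The estimator}
Write $\langle x,x'\rangle=N^{-1}x^Tx'$ and $|x|^2=\langle x,x\rangle$ for vectors. Let $\circ$ denote the coordinatewise product, and let $[x]_B$ denote $x$ with each coordinate replaced by the nearest point of $[-B,B]$. Put $b=\log n$, and define the $N\times N$ matrix $T$ by
\begin{align*}
T_{ii}=0,\qquad T_{ij}=[m_i^Tm_j/K]_{b/N^{1/2}}\quad(i\neq j).
\end{align*}
Fix a polynomial $p(x)=\sum_{l=0}^rp_lx^l$ of degree $r\geq1$, and write $p(x)^2=\sum_{l=0}^{2r}q_lx^l$. Let $A=p(T)^2$, $a_1=N^{-1}\sum_iA_{ii}$ and $a_2=N^{-1}\sum_iA_{ii}^2$. Set $B_l=n^{3^{l-2r-1}}$ for $0\leq l\leq2r$, so that $B_l=B_{l-1}^3$ and $B_{2r}=n^{1/3}$.

Let $k=\lfloor n/(4r+1)\rfloor$. Draw $4r+1$ independent uniform subsets of size $k$ from a set of $N$ labels. Their union has at most $n$ elements. Map it into $\cS$ by a uniformly random injection. Unconditionally this is a uniform injection into the population, so the images are independent simple random samples from the population. Let $W_0$, $W_1,\ldots,W_{2r}$ and $W'_1,\ldots,W'_{2r}$ be the diagonal matrices equal to $N/k$ on these samples and zero elsewhere.

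For a vector $x$, define
\begin{align*}
F_0(x)=f_0(x)=x,\qquad F_l(x)=[TW_lF_{l-1}(x)]_{B_l},\qquad f_l(x)=[Tf_{l-1}(x)]_{B_l}.
\end{align*}
Define $F'_l$ in the same way as $F_l$, using $W'_l$. Let $y=[Y-\hat\tau e]_b$, and let $\xi,\xi'$ be independent vectors of fair signs. Put
\begin{align*}
U=\sum_{l=0}^rp_lF_l(y),\qquad u=\xi\circ\sum_{l=0}^{2r}q_lF_l(\xi),
\end{align*}
and define $U',u'$ likewise from $F'_l$, $y$ and $\xi'$. Finally, set
\begin{align*}
\tilde Q=\langle U,W_0U'\rangle,\qquad\hat a_1=\langle e,W_0u\rangle,\qquad\hat a_2=\langle u,W_0u'\rangle,\qquad
\tilde v=\frac{\tilde Q+b^2|\hat a_2-\hat a_1^2|^{1/2}}{\hat a_1}.
\end{align*}
If $\|T_\cS\|\leq b$ and $\hat a_1\geq1/b$, let $S^2=\min(S_C^2,\tilde v_+/n)$. Otherwise let $S^2=S_C^2$. Every weight matrix vanishes outside $\cS$, so $S^2$ uses no data on unsampled pairs.

\subsection{Validity}
Fix any sequence of populations satisfying Condition \ref{cond:1}. We write $\lesssim$ for inequality up to a nonrandom factor $n^{o(1)}$. We call a quantity \emph{negligible} if it is $O_p(n^{-c})$ for some $c>0$.

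\emph{Step 1: the norm of $T$.} Suppose $T$ has a unit eigenvector $\phi$ with eigenvalue $\lambda$, where $|\lambda|>b^2(N/n)^2$. Each row of $T$ has norm at most $b$, so $|\lambda\phi_i|\leq b$. The array $c_{ij}=T_{ij}\phi_i\phi_j$ then satisfies $\sum c_{ij}^2\leq b^2/N$ and $\sum_i(\sum_jc_{ij})^2=\lambda^2\sum_i\phi_i^4\leq b^2$. By Lemma \ref{lemma:2}, $\phi_\cS^TT_\cS\phi_\cS/\pi_{12}$ has mean $\lambda$ and variance $O(b^2N/n)=o(\lambda^2)$. With probability tending to one, $\|T_\cS\|\geq\pi_{12}|\lambda|/2>b$ and $S^2=S_C^2$.

We may thus assume $\|T\|\lesssim1$. The maps $F_l$, $F'_l$ and $f_l$ fix zero and have Lipschitz constants $\lesssim1$. By Lemma \ref{lemma:1}, replacing $\hat\tau$ by $\tau_N$ changes $\tilde Q$ negligibly. From now on $y=[Y-\tau_Ne]_b$, which is independent of the weight matrices.

\emph{Step 2: the sampling error.} We claim that for fixed $x$ with $\max_i|x_i|\leq b$ and fixed $\phi$,
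\begin{align}\label{eq:chain}
E\langle\phi,F_l(x)-f_l(x)\rangle^2\lesssim|\phi|^2B_0^{-2}\qquad(0\leq l\leq2r).
\end{align}
Suppress $x$ and write $F_l=f_l+Z_l+R_l$, where $Z_0=R_0=0$ and
\begin{align*}
Z_l=T(W_l-I)(f_{l-1}+Z_{l-1})+TZ_{l-1}.
\end{align*}
For a fixed vector $c$, we have $E\{e^T(W_l-I)c\}^4\leq C(N/k)^3\|c\|^4\lesssim\|c\|^4$. This follows by expansion for sampling with replacement, and sampling without replacement cannot increase the expectation of a convex function of the sum \citep[Theorem 4]{hoe63}. Apply the bound conditionally, with $c=(T\phi)\circ(f_{l-1}+Z_{l-1})$. Minkowski's inequality and induction on $l$ give
\begin{align}\label{eq:Z}
\{E(\phi^TZ_l)^4\}^{1/4}\lesssim B_{l-1}\|\phi\|.
\end{align}
Here the induction hypothesis, applied to coordinate vectors, bounds the fourth-moment norm of each coordinate of $f_{l-1}+Z_{l-1}$ by $n^{o(1)}B_{l-1}$.

Next, $TW_lF_{l-1}=Tf_{l-1}+Z_l+TW_lR_{l-1}$. Truncation is monotone with Lipschitz constant one, so
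\begin{align*}
|R_{l,i}|\leq|(TW_lR_{l-1})_i|+|Z_{l,i}|\big[1\{|(Tf_{l-1})_i|>B_l/2\}+1\{|Z_{l,i}|>B_l/2\}\big].
\end{align*}
Since $|Tf_{l-1}|\lesssim1$, the first indicator is nonzero for a nonrandom fraction $\lesssim B_l^{-2}$ of the indices. Using \eqref{eq:Z} for both indicator terms,
\begin{align*}
E|R_l|^2\lesssim E|R_{l-1}|^2+B_{l-1}^4B_l^{-2}\lesssim B_0^{-2}.
\end{align*}
Together with \eqref{eq:Z} and $B_{2r}N^{-1/2}\leq B_0^{-1}$, this proves \eqref{eq:chain}.

The vectors $U,U',u,u'$ have $|\cdot|\lesssim1$ and coordinates $\lesssim B_{2r}$. By Lemma \ref{lemma:2}, replacing $W_0$ by $I$ in $\tilde Q$, $\hat a_1$ or $\hat a_2$ causes an error with mean square $\lesssim B_{2r}^2/N$. The two chains are independent given $(V,\xi,\xi')$, so \eqref{eq:chain} may be applied to each in turn. Up to negligible errors we may therefore replace $W_0$ by $I$, and both $F_l$ and $F'_l$ by $f_l$. In particular,
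\begin{align}\label{eq:Qtilde}
\tilde Q-\Big|\sum_{l=0}^rp_lf_l(y)\Big|^2\quad\text{is negligible.}
\end{align}

\emph{Step 3: the diagonal of $A$.} The rows of $T^l$ have norm $\lesssim1$. By Hoeffding's inequality and a union bound, $f_l(\xi)=T^l\xi$ and $f_l(\xi')=T^l\xi'$ for all $l\leq2r$, with probability tending to one. For fixed $\phi$, the variable $\langle\phi,\xi\circ A\xi\rangle$ has mean $N^{-1}\sum_i\phi_iA_{ii}$ and variance at most $2\|A\|^2|\phi|^2/N$. Apply this once for $\hat a_1$, and to $\xi$ and $\xi'$ in turn for $\hat a_2$. It follows that $\hat a_1-a_1$ and $\hat a_2-a_2$ are negligible.

\emph{Step 4: the effect of truncation.} Write $y=d+V\circ h$, where $d$ and $h$ are nonrandom with coordinates bounded by $b$. We have $h_i=\eta_i$ unless $|\Delta_i-\tau_N|+|\eta_i|>b$, so Condition \ref{cond:1} gives $|h|^2\geq v-o(1)$.

For every assignment, the number of coordinates truncated in forming $f_1(y),\ldots,f_r(y)$ is $\lesssim NB_1^{-2}$. For large $n$ they lie in some set $\cE$ of size $j=\lfloor N/B_0\rfloor$. By induction, $\sum_lp_lf_l(y)-p(T)y$ lies in the span of the columns of $I,T,\ldots,T^{r-1}$ indexed by $\cE$. Let $P_\cE$ project onto this span, whose dimension is at most $rj$. Then
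\begin{align*}
\Big|\sum_lp_lf_l(y)\Big|^2\geq\min_{\cE}X_\cE,\qquad X_\cE=|(I-P_\cE)p(T)y|^2,
\end{align*}
where the minimum is over all sets of size $j$.

For each fixed set,
\begin{align*}
E(X_\cE)\geq N^{-1}\sum_iA_{ii}h_i^2-rjb^2\|A\|/N,
\end{align*}
and the subtracted term is negligible. Further, $NX_\cE$ is a quadratic polynomial in $V$. Its matrix has operator norm $\lesssim1$ and squared Frobenius norm $\lesssim N$, and its vector of linear coefficients has squared norm $\lesssim N$. The Hanson--Wright inequality \citep{rud13} states that
\begin{align*}
\pr\{|V^TJV-\tr(J)|>t\}\leq2\exp\{-c\min(t^2/\|J\|_F^2,\,t/\|J\|)\}
\end{align*}
for every matrix $J$, with an absolute constant $c>0$. Combined with Hoeffding's inequality for the linear term, it gives
\begin{align*}
\pr\{X_\cE<E(X_\cE)-B_0^{-1/3}\}\leq4\exp\{-NB_0^{-2/3}n^{-o(1)}\}
\end{align*}
uniformly in $\cE$. There are at most $\exp(NB_0^{-1}\log N)$ sets, so a union bound applies. By \eqref{eq:Qtilde} and the Cauchy--Schwarz inequality, up to negligible errors,
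\begin{align*}
\tilde Q\geq N^{-1}\sum_iA_{ii}h_i^2\geq a_1|h|^2-b^2(a_2-a_1^2)^{1/2}.
\end{align*}
Step 3 now gives $\tilde v\geq|h|^2-o_p(1)\geq v-o_p(1)$ on the event $\hat a_1\geq1/b$. By Lemma \ref{lemma:1}, $\hat\tau\pm zS$ is valid.

\subsection{Length under the working model}
Assume \eqref{eq:linear}, and use facts (ii) and (iii) from the proof of Theorem \ref{thm:3}. Since $N/K\to\gamma\in(0,2]$, Bernstein's inequality gives $\max_{i,j}|(G-I)_{ij}|\leq bN^{-1/2}$ with probability tending to one. On that event $\|T-(G-I)\|\leq bN^{-1/2}$. Thus, with probability tending to one, $\|T\|$ is bounded by a constant and $\|T_\cS\|\leq b$.

Given such a frame, $Y-\tau_Ne$ is a centred Gaussian vector whose covariance has bounded norm. With probability tending to one, no coordinate of $T^l(Y-\tau_Ne)$, $0\leq l\leq r$, exceeds $b$ in absolute value. No truncation then occurs in $y$ or $f_l(y)$. By \eqref{eq:Qtilde}, $\tau_N-\tau=o_p(1)$ and Chebyshev's inequality,
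\begin{align*}
\tilde Q=N^{-1}\tr\{p(G-I)^2\Omega\}+o_p(1),\qquad\hat a_1=N^{-1}\tr\{p(G-I)^2\}+o_p(1).
\end{align*}
By orthogonal invariance, given the eigenvalues of $G$, the diagonal entries of $p(G-I)^2$ have a common mean and variance at most $C\|p(G-I)\|^4/N$. Hence $a_2-a_1^2=O_p(b^2/N)$, and Step 3 gives $b^2|\hat a_2-\hat a_1^2|^{1/2}=o_p(1)$. The limit of $\hat a_1$ is positive, so both checks are passed with probability tending to one, and
\begin{align*}
\tilde v\to\sigma^2+s^2\,\frac{\int x\,p(x-1)^2\,dF_\gamma(x)}{\int p(x-1)^2\,dF_\gamma(x)}
\end{align*}
in probability. By the Weierstrass theorem, $p(x-1)$ may approximate, uniformly on the support of $F_\gamma$, a continuous function concentrated near its left endpoint. The ratio of integrals can therefore be made arbitrarily close to $(1-\gamma^{1/2})_+^2$. \qed

\end{document}
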